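\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\N}{\mathrm N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\kl}{kl}

\title{Efficiency versus Robustness in Markov Decision Processes:\\ Sharp Tradeoff, Optimal Memory, and Undecidability}
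\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider controlling a discounted robust Markov decision process so that its nominal and worst-case costs are both small. The uncertainty is $(s,a)$-rectangular, and $H=1/(1-\gamma)$ denotes the effective horizon. We first determine the size of this tradeoff. For a nested family of uncertainty sets whose optimal value functions have span at most $B$, we construct one policy that is $\cO(\sqrt{BH})$-optimal for every set simultaneously, whereas Markov policies can lose $\Omega(H)$. The bound is sharp and does not depend on the number of states, actions or sets. For a single uncertainty set, we obtain matching upper and lower bounds on the nominal loss needed to keep the worst-case loss below a given level. We then turn to the Pareto frontier of a given instance. It can be attained within $\epsilon$, in time polynomial in $H$, $1/\epsilon$ and the size of the instance, by a controller with $\cO(H/\sqrt\epsilon)$ memory states, and this amount of memory is optimal. The same method solves robust constrained problems with any fixed number of constraints. In contrast, approximation is PSPACE-hard when $\epsilon$ is written in binary, and the exact frontier is undecidable, already for one fixed process with arbitrarily narrow interval uncertainty.
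\end{abstract}

\section{Introduction}

We consider a robust Markov decision process (MDP) with finite state space $\cS$, finite action space $\cA$, costs $c(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and nominal kernel $P_\N$. Each pair $(s,a)$ carries a compact ambiguity set $\cP_{s,a}$ in the simplex $\Delta_\cS$, with $P_\N(\cdot|s,a)\in\cP_{s,a}$. A policy may be randomized and may depend on the history. At time $t$, nature selects the law of $s_{t+1}$ from $\cP_{s_t,a_t}$, also as a function of the history. Writing $c_t=c(s_t,a_t)$, the nominal and robust values of a policy $\pi$ are
\[
V^\pi_\N(s)=\EE^{\pi,P_\N}_s\sum_{t\ge0}\gamma^tc_t,\qquad
V^\pi_r(s)=\sup_{\text{nature}}\EE^{\pi}_s\sum_{t\ge0}\gamma^tc_t .
\]
Both lie in $[0,H]$, where $H=1/(1-\gamma)$. Their minima $V^*_\N$ and $V^*_r$ are attained by deterministic stationary policies, and
\begin{equation}\label{eq:bellman}
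V^*_r(s)=\min_{a}\Big\{c(s,a)+\gamma\max_{p\in\cP_{s,a}}p^\top V_r^*\Big\},
\end{equation}
with any minimizing actions forming an optimal policy \cite{iyengar,nilim}.

The two minima are usually attained by different policies. Li, Lan and Zhao \cite{llz} motivate robust policy optimization with an example of this tradeoff between planning efficiency and robustness, and then minimize $V_r^\pi$ alone. Our subject is the tradeoff itself. For an initial state $s_0$, define the regrets
\[
\Reg_\N(\pi)=V^\pi_\N(s_0)-V^*_\N(s_0),\qquad \Reg_r(\pi)=V^\pi_r(s_0)-V^*_r(s_0).
\]
We ask how small both can be, and how hard it is to solve
\begin{equation}\label{eq:problem}
\inf_\pi\big\{V^\pi_\N(s_0):\ V^\pi_r(s_0)\le y\big\}.
\end{equation}
A pair $(x,y)$ is \emph{achievable} if some policy has $V^\pi_\N(s_0)\le x$ and $V^\pi_r(s_0)\le y$. The \emph{span} of a vector $V$ is $\max_sV(s)-\min_sV(s)$. The following example shows why memory matters.

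\begin{example}[A safe and a risky action]\label{ex:hub}
Let $\gamma\ge1/2$, $1\le B\le H$ and $0<\zeta\le1/4$. The initial state is a hub of cost $1/2$. Three further states have costs $0$, $1/2$ and $1$. Each of them returns to the hub with probability $1/B$ and otherwise stays put. At the hub, the safe action leads to the state of cost $1/2$. The risky action leads to cost $1$ with probability $p$ and to cost $0$ otherwise. Nominally $p=1/2-\zeta$, and the ambiguity set is $|p-1/2|\le\zeta$.

An excursion from the hub has expected discounted length $b=\gamma/(1-\gamma+\gamma/B)$. The expected discounted number of hub visits is $n=H/(1+b)$ under every policy. Note that $b\ge\max\{1/2,B/4\}$, so $bn\ge H/3$. For $V\in\{V^*_\N,V^*_r\}$, the state of cost $z$ has value $V(s_0)+(b/\gamma)(z-V(s_0)/H)$. Hence $V$ has span at most $b/\gamma\le B$.

Let $\alpha_\pm$ be the discounted fraction of hub visits at which $\pi$ plays the risky action when $p=1/2\pm\zeta$. Since $V_\N^*(s_0)=H/2-\zeta bn$ and $V_r^*(s_0)=H/2$,
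\begin{equation}\label{eq:hub}
\Reg_\N(\pi)=\zeta bn(1-\alpha_-),\qquad \Reg_r(\pi)\ge\zeta bn\,\alpha_+ .
\end{equation}
A Markov policy, stationary or not, has $\alpha_+=\alpha_-$. For $\zeta=1/4$ its two regrets therefore sum to at least $H/12$. We will see that a policy which monitors its costs makes both regrets $\cO(\sqrt{BH})$.
\end{example}

\begin{definition}[Controller]
A controller with $m$ memory states keeps an index $j_t\in\{1,\dots,m\}$. It draws $a_t$ from a law depending on $(s_t,j_t)$, and $j_{t+1}$ from a law depending on $(s_t,j_t,a_t,s_{t+1})$. These laws do not depend on $t$. The initial index may be random.
\end{definition}

\noindent{\bf Related Literature.}
The tradeoff \eqref{eq:problem} was posed by Xu and Mannor \cite{xu}. They computed the frontier when only rewards are uncertain, and showed that under transition uncertainty the optimal policy can be non-Markovian. Problem \eqref{eq:problem} is also a basic instance of a robust constrained MDP. For that class, the policy gradient guarantee of \cite{ganguly} assumes, among other things, a policy that solves a surrogate problem from all states at once. Kitamura et al.\ \cite{kitamura} prove that finding a near-optimal stationary policy is NP-hard when the number of constraints is part of the input.

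Starting optimistically and retreating on bad evidence is a known idea. It underlies beyond-worst-case synthesis for mean payoffs \cite{bruyere} and the learning algorithms of \cite{lim,appel}, whose regret bounds for MDPs grow with $|\cS|$ and $|\cA|$. Opportunistic approachability \cite{bernstein} pursues a similar goal in repeated games. The bound of \cite{azar} for choosing among given policies is free of $|\cS|$, but it assumes a fixed environment and grows with the number of policies. Hyperbolic and Gaussian regret tradeoffs occur in bandits \cite{lattimore} and in prediction \cite{kapralov}, respectively. Our doubling and halving rule resembles noisy binary search \cite{feige}.

Recursions on sets of promised values go back to \cite{aps}. They have been approximated for several kinds of games \cite{macdermed,chen,kamble}, and our upper bound in Section \ref{sec:compute} combines this approach with the polytope approximation of \cite{bronshtein}. Our memory lower bound is in the spirit of finite-memory hypothesis testing \cite{hellman}. Undecidability is known for partially observed MDPs \cite{madani} and for deterministic strategies in multi-objective games \cite{chen}. MDPs with many candidate models are PSPACE-hard \cite{steimle}, and approximation procedures exist for two models \cite{raskin}. Zero-variance constraints were used as a source of hardness in \cite{mannor}.

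\medskip
Our contributions are as follows. First, we show that the size of the tradeoff is governed by the span $B$ of the optimal values. For a nested family of ambiguity sets, one policy has regret at most $125\sqrt{BH}$ for every radius (Theorem \ref{thm:all}). Thus, when $B\ll H$, the radius need not be chosen at all. For a single set we determine the worst-case tradeoff curve up to constants (Theorem \ref{thm:law}), which also shows that $\sqrt{BH}$ is sharp.

Second, we give an approximation scheme for the frontier of any given instance, and for robust constrained MDPs with a fixed number of constraints (Theorem \ref{thm:scheme}). It needs no assumption on the span. For \eqref{eq:problem}, we prove that $\Theta(H/\sqrt\epsilon)$ memory states are necessary and sufficient (Theorem \ref{thm:memory}).

Finally, we show that approximation is unavoidable. Although each endpoint of the frontier is found by value iteration at a linear rate, achievability is undecidable, and high-precision approximation is PSPACE-hard (Theorem \ref{thm:hard}). To our knowledge, these results are new.

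Section \ref{sec:structure} develops two structural tools. Section \ref{sec:size} determines the size of the tradeoff, Section \ref{sec:compute} approximates the frontier, and Section \ref{sec:hard} proves the hardness results. Section \ref{sec:conclusion} concludes.

\section{Structural Properties of the Tradeoff}\label{sec:structure}

\subsection{A Maximal Inequality for Realized Costs}

Fix $B\in[1,H]$. We first show that a robust policy makes a prediction about its realized costs that can be tested.

\begin{definition}[Certified Level]
A deterministic stationary policy $\pi$ certifies the level $v\ge0$ for $\cP$ if there is $h:\cS\to[0,B]$ such that
\begin{equation}\label{eq:cert}
c(s,\pi(s))+\gamma p^\top h\le v+h(s),\qquad\forall s\in\cS,\ p\in\cP_{s,\pi(s)} .
\end{equation}
\end{definition}

Suppose $V_r^*$ has span at most $B$, and put $g=\min_sV_r^*(s)/H$. By \eqref{eq:bellman} with $h=V_r^*-Hg$, an optimal policy certifies every level $v\ge g$, both for $\cP$ and for any smaller ambiguity sets. Let $\cF_t$ denote the history up to and including $s_t$.

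\begin{lemma}\label{lem:max}
Suppose that between stopping times $t_0$ and $t_1\le\infty$ the agent follows a policy that certifies $v$ for $\cP$, and that nature plays in $\cP$. Then for all $\nu,u>0$,
\[
\Pr\Big(\exists\, t\in[t_0,t_1]:\ \sum_{k=t_0}^{t-1}\gamma^k(c_k-v-\nu)\ge u\ \Big|\ \cF_{t_0}\Big)\le2e^{-\nu u/B}.
\]
\end{lemma}

\begin{proof}
The event is empty if $\nu>1$, so assume $\nu\le1$. Let $S_t$ be the displayed sum, let $\lambda=\nu/B$, and define
\[
\Phi_t=e^{\lambda S_t}\big(1+\lambda\gamma^th(s_t)\big).
\]
For $t_0\le t<t_1$ write $\mu=\lambda\gamma^t$, $h=h(s_t)$ and $x=c_t-v\le1$. By \eqref{eq:cert} and $1-z\le e^{-z}$,
\[
\EE[\Phi_{t+1}|\cF_t]\le e^{\lambda S_t+\mu(x-\nu)}(1+\mu h-\mu x)
\le\Phi_t\exp\Big\{\mu\Big(x-\nu-\frac{x}{1+\mu h}\Big)\Big\}\le\Phi_t .
\]
The last step uses $x\mu h/(1+\mu h)\le\lambda B=\nu$. Hence $\Phi$, stopped at $t_1$, is a nonnegative supermartingale with $\Phi_{t_0}\le2$. Since $\Phi_t\ge e^{\lambda S_t}$, Ville's maximal inequality gives the claim.
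\end{proof}

Because $\Phi_t$ is linear in $h$, the exponent involves $B$ rather than $B^2$.

\subsection{A Bellman Operator for the Frontier}

Here we allow $k\ge2$ criteria. Criterion $i$ has its own cost $c^i\in[0,1]$ and compact ambiguity sets $\cP^i_{s,a}$, and $\mathbf V^\pi(s)\in[0,H]^k$ collects the $k$ robust values. Problem \eqref{eq:problem} is the case $k=2$ with singletons $\cP^1_{s,a}$.

Consider families $X=(X_s)_{s\in\cS}$ with $X_s=K_s+\RR^k_+$, where $K_s\subseteq[0,H]^k$ is nonempty, compact and convex. Let $\dist(X,X')$ be the least $e\ge0$ such that $X_s+e\one\subseteq X'_s$ and $X'_s+e\one\subseteq X_s$ for all $s$. By separation,
\begin{equation}\label{eq:dist}
\dist(X,X')=\max_{s}\max_{\lambda\in\Delta_k}\Big|\min_{v\in X_s}\lambda^\top v-\min_{v\in X'_s}\lambda^\top v\Big| .
\end{equation}
This metric space is complete by Blaschke's selection theorem. Let $(\cT X)_s$ be the set of $v\in\RR^k$ for which there are $\mu\in\Delta_\cA$ and $w(a,s')\in X_{s'}$ with
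\begin{equation}\label{eq:T}
v_i\ge\sum_a\mu(a)\Big[c^i(s,a)+\gamma\max_{p\in\cP^i_{s,a}}\sum_{s'}p(s')w_i(a,s')\Big],\qquad i=1,\dots,k .
\end{equation}
The right side is convex in the variables $\mu(a)$ and $\mu(a)w(a,s')$, and it is at most $H$ when $w(a,s')\in K_{s'}$. So $\cT X$ is again such a family. The operator is monotone, and $\cT(X+e\one)=\cT X+\gamma e\one$. It is therefore a $\gamma$-contraction, and we denote its fixed point by $X^*$.

\begin{lemma}\label{lem:sets}
(a) Every policy satisfies $\mathbf V^\pi(s)\in X_s^*$ for all $s$.

(b) Suppose $X_s=\conv\{v(s,1),\dots,v(s,m)\}+\RR^k_+$ and $\dist(X,\cT X)\le e$. Then there is a controller with $m$ memory states whose value vector, started from any $(s,j)$, is at most $v(s,j)+eH\one$.
\end{lemma}

\begin{proof}
(a) Let $Y_s$ be the closed convex hull of all $\mathbf V^\pi(s)$, plus $\RR_+^k$. Condition on the first action and the next state. Nature can optimize separately after each of these outcomes, so $\mathbf V^\pi(s)$ satisfies \eqref{eq:T} with $w(a,s')$ the value vectors of the continuation policies. Hence $Y\subseteq\cT Y$, and iterating gives $Y\subseteq X^*$.

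(b) The vector $v(s,j)+e\one$ satisfies \eqref{eq:T} for some $\mu$ and $w$. By monotonicity we may take $w(a,s')=\sum_{j'}\xi(j'|a,s')v(s',j')$ for distributions $\xi(\cdot|a,s')$. At $(s,j)$, let the controller draw $a\sim\mu$, and draw $j'\sim\xi(\cdot|a,s')$ after observing $s'$. Against any nature playing in $\cP^i$, the process $\sum_{t<n}\gamma^t(c^i(s_t,a_t)-e)+\gamma^nv_i(s_n,j_n)$ is a supermartingale. Let $n\to\infty$.
\end{proof}

\section{The Size of the Tradeoff}\label{sec:size}

\subsection{One Policy for All Radii}

Let $\cP^\delta$ be rectangular ambiguity sets indexed by a radius $\delta$ in a compact subset of $\RR$, with $\cP^\delta_{s,a}\subseteq\cP^{\delta'}_{s,a}$ for $\delta\le\delta'$. The smallest set may be the nominal kernel alone. Write $V^\pi_\delta$ and $V^*_\delta$ for the corresponding robust values. We assume that $V^*_\delta$ is continuous in $\delta$, which is automatic for a finite family, and has span at most $B\in[1,H]$ for every $\delta$.

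The levels $g_\delta=\min_sV_\delta^*(s)/H\in[0,1]$ are nondecreasing in $\delta$. Let $g_{\min}$ be the smallest one. For $v\ge g_{\min}$, let $\pi[v]$ be an optimal policy for the largest radius with $g_\delta\le v$. Then
\begin{equation}\label{eq:valid}
\pi[v]\text{ certifies the level $v$ for every $\cP^\delta$ with } g_\delta\le v .
\end{equation}

Algorithm \ref{alg:adaptive} maintains a level $\ell$ that it regards as too optimistic, and tries a level slightly above it. The step doubles after a failure and halves after a pass. It uses the steps and thresholds
\[
d_0=\min\{1,20\sqrt{B/H}\},\qquad d_i=2^id_0,\qquad u_i=2(i+2)B/d_i .
\]

\begin{algorithm}[t]
\caption{The radius-adaptive policy}\label{alg:adaptive}
\begin{algorithmic}
\STATE Set $\ell=g_{\min}$ and the scale $i=0$.
\LOOP
\STATE Start a phase with $S=\tau=0$.
\REPEAT
\STATE At the current time $t$, play $\pi[\ell+d_i]$. Add $\gamma^t(c_t-\ell-2d_i)$ to $S$, and add $\gamma^t$ to $\tau$.
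\UNTIL{$S\ge u_i$, or both $i\ge1$ and $\tau\ge u_i/d_i$}
\STATE If $S\ge u_i$, the phase \emph{fails}: set $\ell\leftarrow\ell+d_i$ and $i\leftarrow i+1$.
\STATE Otherwise the phase \emph{passes}: set $i\leftarrow i-1$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A failure requires $\ell+2d_i<1$. Hence $\ell\le1$ throughout, and every scale in use has $d_i\le1$ and $u_i\ge4$. There are finitely many failures, so there are finitely many phases, and the last phase never ends. Let $G$ be the final value of $\ell$. We will use the following fact twice:
\begin{equation}\label{eq:progress}
\text{between the starts of two phases of scale $i$, the level $\ell$ grows by at least } d_i/2 .
\end{equation}
Indeed, either the first of them fails, or it passes and a phase of scale $i-1$ must fail before scale $i$ recurs.

The first lemma bounds the total cost by the final level, whatever nature does.

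\begin{lemma}\label{lem:path}
On every trajectory, $\sum_t\gamma^tc_t\le H(G+2d_0)+1264B/d_0$.
\end{lemma}

\begin{proof}
Define the excess of a phase as the sum of $\gamma^t(c_t-G-2d_0)$ over it. In every phase $S\le u_i+1$. If $i\ge1$, then also $\tau\le u_i/d_i+1$, so $S+2d_i\tau\le3u_i+3\le4u_i$. For every scale, including $i=0$, we obtain
\begin{equation}\label{eq:excess}
\text{excess}\le4u_i-(G-\ell)\tau .
\end{equation}
The thresholds satisfy $u_{i+1}\le u_i\le2u_{i+1}$, $u_0=4B/d_0$ and $\sum_{i\ge0}u_i=12B/d_0$. The last phase has excess at most $4u_0$.

The scale moves by one unit at a time. So the number of failures at scale $i-1$ exceeds the number of passes at scale $i$ by at most one. Each such failure has excess at most $4u_{i-1}\le8u_i$, and each such pass has $\tau\ge u_i/d_i$. By \eqref{eq:excess}, the total excess is at most
\[
4u_0+4\sum_{i\ge0}u_i+\sum_{i\ge1}\ \sum_{\text{passes at scale }i}u_i\Big(12-\frac{G-\ell}{d_i}\Big).
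\]
Number the passes at scale $i$ backward in time by $j=0,1,\dots$. By \eqref{eq:progress}, pass $j$ has $G-\ell\ge jd_i/2$. The inner sum is thus at most $u_i\sum_j(12-j/2)_+=150u_i$. The total excess is at most $(16+48+1200)B/d_0$.
\end{proof}

The second lemma shows that the final level barely overshoots the true one.

\begin{lemma}\label{lem:overshoot}
If nature plays in $\cP^\delta$, then $\EE(G-g_\delta)_+\le d_0$.
\end{lemma}

\begin{proof}
Call a phase valid if $\ell+d_i\ge g_\delta$. This is determined at its start. By \eqref{eq:valid} and Lemma \ref{lem:max} with $v=\ell+d_i$ and $\nu=d_i$, a valid phase of scale $i$ fails with conditional probability at most $p_i=2e^{-2(i+2)}$.

Initially $\ell\le g_\delta$, and an invalid failure leaves $\ell$ below $g_\delta$. Hence $(G-g_\delta)_+$ is at most the sum of $d_i$ over the valid failures. Let $N_i$ count the valid phases of scale $i$. The first of them has $\ell\ge g_\delta-d_i$, so \eqref{eq:progress} gives $N_i\le3+2(G-g_\delta)_+/d_i$. The finite quantity $F=\EE(G-g_\delta)_+$ therefore satisfies
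\[
F\le\sum_id_ip_i\,\EE N_i\le3d_0\sum_i2^ip_i+2F\sum_ip_i\le0.16\,d_0+0.09\,F .\qedhere
\]
\end{proof}

Combining the two lemmas gives the main result of this section.

\begin{theorem}\label{thm:all}
The policy $\pi$ of Algorithm \ref{alg:adaptive} satisfies
\[
V^\pi_\delta(s)\le V^*_\delta(s)+125\sqrt{BH}\qquad\text{for every radius $\delta$ and every state $s$.}
\]
\end{theorem}

\begin{proof}
If $d_0=1$, then $H\le20\sqrt{BH}$ and there is nothing to prove. Otherwise, against any nature playing in $\cP^\delta$, the expected cost is at most $Hg_\delta+3Hd_0+1264B/d_0$. Use $Hg_\delta\le V^*_\delta(s)$ and $d_0=20\sqrt{B/H}$.
\end{proof}

The policy estimates no transition probabilities. Its switching rule reads only realized costs, and it uses $\cO(\sqrt{H/B})$ solutions of ordinary robust MDPs. For contamination sets, a model treated in \cite{llz}, the span condition can be checked on the nominal MDP alone.

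\begin{corollary}
Let $\cP^\delta_{s,a}=(1-\delta)P_\N(\cdot|s,a)+\delta\Delta_\cS$. Suppose that in the nominal MDP every state can be reached from every other in expected time at most $D\ge1$. Then one policy is $125\sqrt{DH}$-optimal for all $\delta\in[0,1]$.
\end{corollary}

\begin{proof}
The sets are nested and $V_\delta^*$ is continuous in $\delta$. By \eqref{eq:bellman}, $V^*_\delta$ differs by a constant from the nominal optimal value $U$ with discount factor $\gamma(1-\delta)$. Traveling from $s$ to $s'$ shows that $U(s)\le D+U(s')$. Take $B=\min\{D,H\}$.
\end{proof}

\subsection{The Tradeoff Curve for One Ambiguity Set}

We return to the nominal kernel and one set $\cP$, and allow the two regrets to differ.

\begin{theorem}\label{thm:law}
Let $1\le B\le H$ and $\sigma=\sqrt{BH}$.

(a) Suppose $V^*_\N$ and $V^*_r$ have span at most $B$. For every $y\ge4B$ there is a policy with
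\[
\Reg_r(\pi)\le y,\qquad\Reg_\N(\pi)\le\frac{16\sigma^2}{y}\exp\Big(-\frac{y^2}{32\sigma^2}\Big).
\]

(b) If $4B\le y\le H/48$, there is a four-state instance with both spans at most $B$ in which
\[
\Reg_r(\pi)\le y\quad\Longrightarrow\quad\Reg_\N(\pi)\ge\frac{\sigma^2}{2400\,y}\exp\Big(-\frac{432y^2}{\sigma^2}\Big).
\]
\end{theorem}

\begin{proof}
(a) Let $g_\N\le g_r$ be the levels of $V^*_\N$ and $V^*_r$. Put $u=y/4\ge B$ and $\nu=\max\{g_r-g_\N,u/H\}$. Follow a nominal optimal policy until the first time $T$ at which $\sum_{t<T}\gamma^t(c_t-g_\N-\nu)\ge u$. Follow a robust optimal policy afterward.

The cost before $T$ is at most $u+1+(g_\N+\nu)H(1-\gamma^T)$. The conditional expected cost from $T$ on is at most $\gamma^T(Hg_r+B)$. Since $g_\N+\nu\le g_r+u/H$, we get $\Reg_r\le2u+1+B\le y$.

Under $P_\N$, Lemma \ref{lem:max} gives $\Pr(T<\infty)\le2e^{-z}$, where $z=\nu u/B\ge u^2/\sigma^2$. Switching loses at most $\max_s(V_r^*-V_\N^*)(s)\le H\nu+B\le2H\nu$. Hence
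\[
\Reg_\N\le4H\nu e^{-z}=\frac{4\sigma^2}{u}\,ze^{-z}\le\frac{4\sigma^2}{u}\,e^{-z/2}.
\]

(b) Use Example \ref{ex:hub} with $\zeta=6y/H+B/(72y)\le1/4$. If $\Reg_r\le y$, then \eqref{eq:hub} gives $n\alpha_+\le y/(\zeta b)$ and $\alpha_+\le1/2$.

Interpret discounting as killing the process with probability $1-\gamma$ after each step. Each hub visit is then the last one with probability $1/n$, regardless of the past and of the action. So $\alpha_\pm$ is the probability that the last hub action is risky. Write $\kl$ for binary relative entropy. Data processing and the chain rule for the killed trajectories give
\[
\kl(\alpha_+,\alpha_-)\le n\alpha_+\kl(\tfrac12+\zeta,\tfrac12-\zeta)\le9\zeta^2n\alpha_+\le36\zeta y/B .
\]
Since $\alpha_+\le1/2$, the left side is at least $\frac12\log\frac1{1-\alpha_-}-\log2$. Thus $1-\alpha_-\ge\frac14\exp(-1-432y^2/\sigma^2)$. Substitute this into \eqref{eq:hub} and use $\zeta bn\ge\sigma^2/(216y)$.
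\end{proof}

Taking $y=\sigma$ in (b) shows that Theorem \ref{thm:all} is optimal up to a constant whenever $H\ge48^2B$, even for two radii. The curve is asymmetric. Worst-case regret of order $B$ can force nominal regret of order $H$. In contrast, nominal regret of order $1$ requires worst-case regret only $\cO(\sigma\sqrt{1+\log H})$.

\section{Computing the Frontier with Optimal Memory}\label{sec:compute}

We now approximate the frontier of a given instance, with no assumption on the span. The plan is to iterate $\cT$ while keeping few points of each set. Let
\[
Z=\{z\in[-(k+1)H,H]^k:\ \one^\top z=-H\}.
\]
For $e\in(0,H]$, a grid gives a Euclidean $2\sqrt{He}$-net $Z_e\subseteq Z$ with $\cO_k((H/e)^{(k-1)/2})$ points. Define
\[
(\Pi_eX)_s=\conv\{\operatorname{Proj}_{X_s}(z):z\in Z_e\}+\RR^k_+ .
\]
These projections lie in $[0,H]^k$, since truncating coordinates at $H$ keeps a point in $X_s$ and moves it closer to $z$. The next lemma adapts the argument of \cite{bronshtein}.

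\begin{lemma}\label{lem:proj}
For every family $X$, we have $\dist(\Pi_eX,X)\le e$.
\end{lemma}

\begin{proof}
Clearly $\Pi_eX\subseteq X$. Fix $s$ and $\lambda\in\Delta_k$, and let $v^*\in K_s$ minimize $\lambda^\top v$ over $X_s$. Put $t=H+\one^\top v^*\ge H$ and $z^*=v^*-t\lambda\in Z$. Choose $z\in Z_e$ with $\|z-z^*\|\le2\sqrt{He}$, and let $v=\operatorname{Proj}_{X_s}(z)$. Then $\langle v-z,v-v^*\rangle\le0$, so
\[
t\lambda^\top(v-v^*)=\langle v^*-z^*,v-v^*\rangle\le\langle z-z^*,v-v^*\rangle-\|v-v^*\|^2\le\tfrac14\|z-z^*\|^2\le He .
\]
The claim follows from \eqref{eq:dist}.
\end{proof}

\begin{algorithm}[t]
\caption{The projected frontier iteration}\label{alg:frontier}
\begin{algorithmic}
\STATE {\bf Input:} accuracy $\epsilon\in(0,1]$.
\STATE Set $e=\epsilon/(8H)$, $e'=e/(2H)$, $K=\lceil H\log(2H/e)\rceil$ and $X^0_s=H\one+\RR^k_+$.
\FOR{$n=0,\dots,K-1$}
\STATE $X^{n+1}=\Pi_{e'}\cT X^n$.
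\ENDFOR
\STATE {\bf Output:} the controller of Lemma \ref{lem:sets}(b) for $X=\Pi_eX^K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scheme}
Algorithm \ref{alg:frontier} returns one controller with $\cO_k((H^2/\epsilon)^{(k-1)/2})$ memory states that has the following property. For every policy $\pi$ and state $s$, some law of the initial memory gives the controller a value vector at most $\mathbf V^\pi(s)+\epsilon\one$. For fixed $k$, given linear optimization oracles for the ambiguity sets, the running time is polynomial in $|\cS|$, $|\cA|$, $H$ and $1/\epsilon$.
\end{theorem}

\begin{proof}
Contraction and Lemma \ref{lem:proj} give $\dist(X^K,X^*)\le\gamma^KH+He'\le e$. Hence $\dist(X,X^*)\le2e$ and $\dist(X,\cT X)\le4e$. By Lemma \ref{lem:sets}(a), some convex combination of the generators $v(s,j)$ of $X_s$ is at most $\mathbf V^\pi(s)+2e\one$. Use its weights as the initial law. Lemma \ref{lem:sets}(b) adds at most $4eH$, and $2e+4eH\le3\epsilon/4$.

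For the running time, let $v(s',j)$ generate $X^n_{s'}$. On the polytope $\{\mu\in\Delta_\cA,\ \xi\ge0,\ \sum_j\xi(a,s',j)=\mu(a)\}$, define the convex functions
\[
q_i(\mu,\xi)=\sum_a\Big[\mu(a)c^i(s,a)+\gamma\max_{p\in\cP^i_{s,a}}\sum_{s',j}p(s')\xi(a,s',j)v_i(s',j)\Big].
\]
The projection of $z$ on $(\cT X^n)_s$ equals $\max\{q,z\}$ at a minimizer of $\|(q-z)_+\|^2$. The rule of the controller at $(s,j)$ is found in the same way for $X$, by minimizing $\max_i\{q_i-v_i(s,j)\}$. These are polynomially many convex programs of polynomial size, and the oracles supply their subgradients. Errors in their solutions enter the bounds above additively. Inverse polynomial accuracy therefore keeps their effect below the remaining $\epsilon/4$.
\end{proof}

To solve a feasible constrained problem such as \eqref{eq:problem}, choose the initial law by linear programming over the points $v(s_0,j)$, with the thresholds relaxed by $2e$. The result is $\epsilon$-optimal among all policies and violates each constraint by at most $\epsilon$. For $k=2$ the controller has $\cO(H/\sqrt\epsilon)$ memory states, regardless of $|\cS|$ and $|\cA|$. Both factors are necessary.

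\begin{theorem}\label{thm:memory}
There are absolute constants $c,\epsilon_0>0$ such that the following holds for all $\gamma\in[1/2,1)$ and $\epsilon\in(0,\epsilon_0]$. Some robust MDP has an achievable pair $(x,y)$ for which every controller achieving $(x+\epsilon,y+\epsilon)$ has at least $cH/\sqrt\epsilon$ memory states.
\end{theorem}

\begin{proof}
See Appendix \ref{app:memory}. In the instance built there, the controller must track a posterior probability over about $H$ rounds, and rounding it to $m$ values costs $\Omega(H/m^2)$ in a constant fraction of them.
\end{proof}

\section{Hardness of the Exact Frontier}\label{sec:hard}

An \emph{interval MDP of width $\delta$} is a robust MDP whose ambiguity sets confine each transition probability to an interval of length at most $\delta$. We show that its two values can encode the first two moments of a product. State-dependent action sets are obtained by duplicating actions.

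\begin{definition}[Product Game]
A product game has finitely many nodes, each with a finite nonempty set of moves. A move either stops the game or is a lottery with two branches. Branch $i$ has a rational probability $w_i>0$, a rational multiplier $r_i>0$ and a successor node. The outcome $R$ is the product of the multipliers met before stopping, and $R=0$ if the game never stops. The game is $\theta$-small if every branch has $w_ir_i\le\theta$ and $w_ir_i^2\le\theta$.
\end{definition}

A deterministic move is represented by two identical branches.

\begin{lemma}\label{lem:realize}
Fix rational $\gamma\in(0,1)$ and $\delta\in(0,1]$. Put $\kappa=\gamma^2\delta/2$, $\theta=\gamma^2\kappa/4$ and $a=\kappa H/2$. Every $\theta$-small game can be converted in polynomial time into an interval MDP of width $\delta$, whose policies correspond to the strategies of the game, such that
\[
V^\pi_\N(s_0)=a\,\EE R^2,\qquad V^\pi_r(s_0)=a\,(2-\EE R).
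\]
One stationary kernel is the worst case for all policies.
\end{lemma}

\begin{proof}
The states are the nodes, one state per branch, and two absorbing states, Good and Bad. The cost is $1$ at Bad and $0$ elsewhere. Stopping leads to Bad with probability $\kappa/(2\gamma)$ and to Good otherwise, so it has value $a$. A lottery leads to each of its two branch states with probability $1/2$. These rows are certain.

For a branch $(w,r)$, put
\[
p=2wr^2/\gamma^2,\qquad q=2wr/\gamma^2,\qquad b=\kappa(\gamma^{-2}-q).
\]
Then $p,q\le\kappa/2\le b\le\delta/2$. On the triple (successor, Bad, Good), the nominal row is $(p,0,1-p)$. The ambiguity set is the smallest box containing this row and the row $Q=(q,b,1-q-b)$, intersected with the simplex. Its width is at most $\delta$. Since $q+b\ge p$, the row $Q$ both maximizes the probability of Bad and minimizes that of Good. It is therefore the worst case for every continuation value in $[0,H]$.

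Consider a lottery whose continuations have nominal values $x_i$ and robust values $y_i$. By the choice of $p$, $q$ and $b$, its values are
\[
\sum_iw_ir_i^2x_i\qquad\text{and}\qquad 2a+\sum_iw_ir_i(y_i-2a).
\]
The quantities $a\,\EE R^2$ and $a(2-\EE R)$, computed for the remaining play, obey the same recursions and equal $a$ upon stopping. They are bounded, since $2\theta\le1$ gives $\EE R\le1$ and $\EE R^2\le1$ by induction on truncated games and monotone convergence. Bounded solutions of a discounted recursion are unique, which proves the claim.
\end{proof}

For any $\beta>0$, Lemma \ref{lem:realize} gives
\begin{equation}\label{eq:variance}
V^\pi_\N(s_0)+2\beta V^\pi_r(s_0)=a(4\beta-\beta^2)+a\,\EE(R-\beta)^2 .
\end{equation}
In particular, $(a\beta^2,a(2-\beta))$ is achievable exactly when some strategy makes $R=\beta$ almost surely. Randomization cannot help to meet this condition.

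\begin{theorem}\label{thm:hard}
Fix rational $\gamma\in(0,1)$ and $\delta\in(0,1]$.

(a) There is a single interval MDP of width $\delta$, with rational data, for which it is undecidable whether a given rational pair is achievable. It is also undecidable whether $\inf_\pi\{V^\pi_\N(s_0)+\lambda V^\pi_r(s_0)\}\le t$, for given rationals $\lambda>0$ and $t$.

(b) Given an interval MDP of width $\delta$, and $\lambda,\epsilon>0$ in binary, it is PSPACE-hard to compute this infimum within $\epsilon$.
\end{theorem}

\begin{proof}
(a) There is a two-counter machine for which it is undecidable, given $n$, whether it halts when started with counters $(n,0)$ \cite{minsky}. An instruction either increments a counter, or tests a counter for zero and decrements it if it is positive, or halts.

Choose $N$ so that $\alpha_1=2^{-N}$ and $\alpha_2=3^{-N}$ are at most $\theta$, and let $\eta=\theta\alpha_2^2$. For nonempty $I\subseteq\{1,2\}$, create an audit node $F_I$. There the player may stop, or multiply by some $\alpha_i$ with $i\in I$ and stay. Create also one node per instruction. At a halting node, the only move multiplies by $\alpha_1$ and stays. Every other move has a main branch of probability $\eta$, which leads to the appropriate next instruction, and an audit branch of probability $1-\eta$:
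\begin{center}
\begin{tabular}{llll}
Move on counter $i$ & Main multiplier & Audit multiplier & Audit node\\ \hline
increment & $1/\alpha_i$ & $\alpha_1\alpha_2$ & $F_{\{1,2\}}$\\
claim zero & $1$ & $\alpha_1\alpha_2$ & $F_{\{3-i\}}$\\
claim positive and decrement & $\alpha_i$ & $\alpha_1\alpha_2\alpha_i$ & $F_{\{1,2\}}$
\end{tabular}
\end{center}
Both claims are available at a test instruction. The game is $\theta$-small and does not depend on $n$.

Set $\beta=\alpha_1^{n+1}\alpha_2$. As long as play follows main branches and all claims are true, $\beta$ divided by the current product equals $\alpha_1^{n_1+1}\alpha_2^{n_2+1}$, where $(n_1,n_2)$ are the counters of the machine. By unique factorization, an audit can end with $R=\beta$ exactly when the audited move is an increment or a true claim.

If the machine does not halt, truthful play is audited almost surely and yields $R=\beta$. Suppose instead that it halts after $T$ steps, and fix the internal randomness of a strategy. With probability at least $\eta^T$, play either reaches a halting node or is audited at its first false claim. On this event $R=0$, or $R/\beta=\alpha_1^{k_1}\alpha_2^{k_2}$ for integers $(k_1,k_2)\ne(0,0)$ that are at least $-n-T$. These ratios differ from $1$ and accumulate only at $0$. So $\EE(R-\beta)^2$ is bounded away from zero over all strategies. By \eqref{eq:variance}, a procedure for either question in (a) would decide halting.

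(b) Deciding a quantified Boolean formula with $n$ variables and $m$ clauses of three literals is PSPACE-complete \cite{stockmeyer}. Let $p_j$ be the $j$th prime. The game assigns the variables in order. The player chooses the existential ones, and fair lotteries choose the universal ones. An assignment has multiplier $\theta\prod_jp_j^{-e_j}$, where $e_j$ counts the literals of clause $j$ that it makes true. Then, for each clause $j$, the player chooses a multiplier $\theta p_j^{-e}$ with $e\in\{0,1,2\}$. Finally the game stops.

Let $\beta=\theta^{n+m}\prod_jp_j^{-3}$. An assignment can be completed to $R=\beta$ exactly when it satisfies every clause. So $\min\EE(R-\beta)^2=0$ if the formula is true. If it is false, every strategy has $R\ne\beta$ with probability at least $2^{-n}$. On that event $|R-\beta|\ge\beta\prod_jp_j^{-2}$, because $R/\beta$ is an integer multiple of $\prod_jp_j^{-2}$. The resulting gap in \eqref{eq:variance} has polynomial bit length.
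\end{proof}

Since the worst-case kernel in Lemma \ref{lem:realize} is fixed, Theorem \ref{thm:hard} also holds when nature must commit to one kernel in advance. In particular, the exact value problem is undecidable for discounted MDPs with just two candidate models.

\section{Concluding Remarks}\label{sec:conclusion}

We have determined the worst-case size of the tradeoff between efficiency and robustness, the memory needed to attain its frontier, and the limits on computing that frontier. Several questions remain.

First, the constants in Section \ref{sec:size} are not optimized, and Theorem \ref{thm:all} is informative only when $B$ is much smaller than $H$. Sharp constants would matter in practice.

Second, Theorem \ref{thm:scheme} compares policies against a nature that may change its kernel over time. Against a committed nature the controller keeps its guarantees, but the frontier may be better, and we do not approximate that frontier. We have also proved the memory bound optimal only for two criteria.

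Lastly, Algorithm \ref{alg:frontier} uses the model. A stochastic first-order method that learns the frontier from nominal trajectories, as \cite{llz} does for its robust endpoint, would be of interest.

\appendix
\section{Supplementary Proof for Section \ref{sec:compute}}\label{app:memory}

\begin{proof}[Proof of Theorem \ref{thm:memory}]
Put $\beta=\gamma^3$ and $\omega=1-\beta\le\min\{7/8,3/H\}$. Below, $c_1,c_2,\dots$ and $C$ are positive absolute constants. In model $\theta\in\{0,1\}$, let $\lambda_1,\lambda_2,\dots$ be independent Gaussian signals with mean $(\theta-\frac12)\omega$ and variance $\omega$. The log-likelihood ratio of a signal is the signal itself.

\emph{Step 1: the instance.} The cost is $1$ at an absorbing state Bad and $0$ elsewhere, including an absorbing state Good. The initial state is a hub with one action and three outcomes:
\begin{itemize}
\item With probability $(1-\gamma)/2$, it moves to Good in model $0$ and to Bad in model $1$.
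\item With probability $\gamma$, it moves to a state displaying the next signal, rounded to a finite grid. That state returns to the hub.
\item With probability $(1-\gamma)/2$, it moves to a decision state. There an action $r$, from a finite grid of $[0,1]$, leads to Bad with probability $(\theta+(r-\theta)^2)/2$ and to Good otherwise.
\end{itemize}
Model $0$ is nominal, and each ambiguity set is the segment between the rows of the two models.

Let $r_t$ be the action that would be taken after $t$ signals. The value in model $\theta$ is a constant plus $\frac{\gamma^2}4\sum_t\beta^t\EE_\theta(r_t-\theta)^2$. Taking $\theta$ uniform, the two values sum to a constant plus $\frac{\gamma^2}{2\omega}L(\pi)$, where
\[
L(\pi)=\sum_{t\ge0}\omega\beta^t\,\EE(r_t-\theta)^2 .
\]
Let $L^*$ be the Bayes risk with unrounded signals and actions.

Define $\pi^\circ$ by applying the logistic function to the sum of the rounded signals, and rounding the result without bias to an adjacent action. For fine enough grids, $\frac{\gamma^2}{2\omega}(L(\pi^\circ)-L^*)\le\epsilon$, and the two rounded signal laws are within Wasserstein distance $2\omega$.

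We claim that model $1$ is the worst case for $\pi^\circ$. This is clear at the decision state. At the hub, the model-$1$ value of $\pi^\circ$ is $1/(8\omega)$-Lipschitz in the running sum. Replacing the hub row by the nominal one thus gains nature at most $\gamma/4$ through the signal, and loses it $\gamma/2$ through absorption. No one-step deviation is profitable, which proves the claim.

Let $(x,y)$ be the values of $\pi^\circ$. The robust value of any policy is at least its model-$1$ value. Hence a controller $\pi$ achieving $(x+\epsilon,y+\epsilon)$ satisfies
\begin{equation}\label{eq:eta}
\eta:=L(\pi)-L^*\le6\epsilon\omega/\gamma^2\le24\epsilon\omega .
\end{equation}

\emph{Step 2: the loss from forgetting.} Let $J_t$ be the memory at the hub after $t$ signals. Let $Z_t$, $Z'_t$ and $Z^*_t$ be the posterior probabilities of $\theta=1$ given $J_t$, given $(J_t,\lambda_{t+1})$, and given $(\lambda_1,\dots,\lambda_t)$, respectively. Then $Z_{t+1}=\EE[Z'_t|J_{t+1}]$, and this variable takes at most $m$ values. Since $r_t$ is a randomized function of $J_t$,
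\begin{equation}\label{eq:track}
L(\pi)\ge\sum_t\omega\beta^t\,\EE Z_t(1-Z_t)=L^*+\sum_t\omega\beta^t\,\EE(Z_t-Z_t^*)^2 .
\end{equation}

Let $W(z)$ be the Bayes risk under the prior $z$, so $W(1/2)=L^*$. Let $\rho$ be the likelihood ratio of $T$ signals, where $\Pr(T=t)=\omega\beta^t$. Then
\[
W(z)=\EE_0\frac{z(1-z)\rho}{1-z+z\rho},\qquad
-W''(z)=2\,\EE_0\frac{\rho^2}{(1-z+z\rho)^3}\ge2\,\EE_0e^{-2|\log\rho|}\ge2e^{-3}.
\]
The last step uses Jensen's inequality and $\EE_0|\log\rho|\le\EE[\omega T/2+\sqrt{\omega T}]\le3/2$. Moreover, $\EE W(Z_t)=\omega\,\EE Z_t(1-Z_t)+\beta\,\EE W(Z'_t)$. Multiply this identity by $\beta^t$, sum over $t$, and use \eqref{eq:track} and $Z_0=1/2$. Strong concavity then gives
\begin{equation}\label{eq:forget}
\eta\ge\sum_t\beta^{t+1}\,\EE[W(Z_{t+1})-W(Z'_t)]\ge e^{-3}\sum_t\beta^{t+1}\,\EE(Z_{t+1}-Z'_t)^2 .
\end{equation}

\emph{Step 3: the posterior is spread out.} There are at least $1/\omega$ integers $t\in[1/\omega,3/\omega]$, and $\beta^{t+1}\ge c_1$ for all of them. By \eqref{eq:eta} and \eqref{eq:track}, at least half of them satisfy $\EE(Z_t-Z_t^*)^2\le48\epsilon\omega/c_1$. Fix such a $t$.

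Let $\Lambda$ and $\Lambda^*$ be the log-odds of $Z_t$ and $Z^*_t$. The log-odds of $Z'_t$ are $\Lambda+\lambda_{t+1}$. Given $\theta$, the variable $\Lambda^*$ is Gaussian with variance in $[1,3]$ and mean at most $3/2$ in absolute value. So $\Pr(|\Lambda^*|\le1)\ge c_2$. If $|\Lambda^*|\le1$ and $|\Lambda-\Lambda^*|>\sqrt\omega$, then $|Z_t-Z_t^*|\ge\sqrt\omega/10$. By Chebyshev's inequality this has probability at most $c_2/2$ when $\epsilon_0$ is small enough. Given $\theta$ and the past, $|\lambda_{t+1}|\le2$ with probability at least $1/2$. Thus the event
\[
E=\{|\Lambda^*|\le1,\ |\Lambda-\Lambda^*|\le\sqrt\omega,\ |\lambda_{t+1}|\le2\}
\]
has probability at least $c_2/4$.

Given $\theta$, let $\varphi$ be the density of $\lambda_{t+1}$, and let $\psi(v)=\max_{|w|\le\sqrt\omega}\varphi(v+w)$. Then $\int\psi\le2$. The law of $\Lambda+\lambda_{t+1}$ restricted to $E$ has density at $v$ at most $\EE_\theta\psi(v-\Lambda^*)\le2/\sqrt{2\pi}$, and is supported in $[-4,4]$. Hence the law of $Z'_t$ restricted to $E$ has density at most $C$.

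The points within distance $c_2/(16Cm)$ of the values of $Z_{t+1}$ therefore carry mass at most $c_2/8$ under this restricted law. So $\EE(Z_{t+1}-Z'_t)^2\ge c_3/m^2$. Summing over the selected $t$ in \eqref{eq:forget} gives $\eta\ge c_4/(\omega m^2)$. Together with \eqref{eq:eta} and $\omega\le3/H$, this yields $m\ge cH/\sqrt\epsilon$.
\end{proof}

\end{document}
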